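# Private Information Costs No More than Random Absence for Independent Log-Concave Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the cost of private information in quasi-linear markets with finitely many outcomes, any number of agents, and types of any dimension. Suppose that values are linear in independent types with log-concave densities. Take any allocation plan, incentive compatible or not, for the smaller market in which each agent is present with probability $1/e$. We show that the full market has a Bayesian incentive compatible, interim individually rational mechanism with the same distribution of outcomes, in which every agent pays on average at least the entire value that the plan gives him. More generally, a designer who deducts a fraction $\tau$ of the agents' rents from the surplus does at least as well as a fully informed designer who meets each agent with probability $e^{-\tau}$. Single-parameter auctions with exponential values attain equality.

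As an application, the second best is at least $2/e$ of the first best in multi-dimensional two-sided matching markets with such types, and this is tight. When at most $k$ agents take part in any outcome, we obtain tight guarantees in dominant strategies, even for correlated types with a jointly log-concave density. We also show that every optimal mechanism of a multiple-good monopolist, facing an additive buyer with non-negative, jointly log-concave values, sells the grand bundle with probability at least $1/e$.

## 1 Introduction

We study how much a market designer loses because she does not know the agents' preferences. Each of $n$ agents has a private multi-dimensional type, and the designer chooses an outcome and payments. She may want profit, or surplus subject to a budget constraint.

For one-dimensional types the problem is well understood. Virtual values identify the optimal auction [Mye81] and the second-best trading mechanism [MS83]. Under a monotone hazard rate, an auctioneer who may exclude any bidder earns at least $1/e$ of the first-best surplus [DRY15].

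For multi-dimensional types there is no comparable formula. Daskalakis, Deckelbaum and Tzamos [DDT17] showed that the problem of selling several goods to one additive buyer is dual to a transportation problem, and they characterized the optimal finite menus. They left the extension to several agents as a major open problem. Dual programs for several agents are now known [CDW12, KSTZ22], but they have been solved only in special cases.

We use optimal transport on the primal side, to construct mechanisms. This does not identify the optimal mechanism. For log-concave types, it gives a sharp lower bound on the whole trade-off between profit and surplus. The bound does not deteriorate with the dimension, and it depends on the market only through the first-best surplus of each coalition. Throughout, utilities are quasi-linear, values are linear in types, and there are finitely many outcomes.

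**Random Absence.** Our first main result (Theorem 2) concerns independent agents with log-concave densities. The coordinates of one agent's type may be correlated. Let $\mathcal W(\theta)$ be the expected first-best surplus when agent $i$ is present independently with probability $\theta_i$. For all weights $\tau_i\in(0,1]$, some Bayesian incentive compatible, interim individually rational mechanism satisfies

$$
\text{surplus}-\sum_i\tau_i\cdot(\text{rent of agent } i)\ \ge\ \mathcal W(e^{-\tau_1},\dots,e^{-\tau_n}).
$$

With all weights equal to one, the left side is profit. Complementarities, production costs, sellers and public projects are all allowed, and feasibility need not be downward closed.

The theorem applies to any allocation plan for the smaller market and reproduces its distribution of outcomes exactly. It therefore respects any constraint on that distribution. The proof rests on an extension of Grünbaum's inequality from half-spaces to optimal transport maps (Theorem 1). Both theorems have versions for Borell's $\kappa$-concave distributions, which include some heavy-tailed ones. Section 4 shows that the bound is exact in a large class of single-parameter markets.

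**Applications.** Section 5 derives two consequences for independent log-concave agents.

- In a combinatorial auction with i.i.d. bidders, the optimal revenue from $n$ bidders is at least the first-best welfare from $\mathrm{Bin}(n,1/e)$ bidders, whatever the number of goods.
- If efficient trade splits into deals among at most $k$ agents each, the second-best surplus is at least $ke^{1-k}$ times the first best (Theorem 3). This is tight, and it equals $2/e$ for two-sided matching markets.

**Dominant Strategies and Optimal Menus.** Our second main result (Theorem 4) allows correlation across agents, provided the joint density is log-concave. It concerns VCG mechanisms with a markup on each outcome. When an outcome with $k$ participants becomes cheaper, the optimal profit in this class rises by at least $e^{-k}$ times the rise in first-best surplus. Its weighted form gives the $2/e$ guarantee in dominant strategies for bilateral trade in any number of goods, with the budget balanced in expectation.

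The proof starts from an observation in [DDT17]: their transformed measure has zero mass on every region of an optimal finite menu. These regions are convex, and under log-concavity a balanced region cannot be much less likely than the corresponding efficient region. The same argument shows that every optimal mechanism for one log-concave buyer, with a finite or infinite menu, sells each product at least $1/e$ as often as is efficient (Theorem 5).

**Related Work.** Exact solutions have recently been found for i.i.d. uniform values on $[0,1]$, by Basford and Condorelli [BC26] for one buyer and by Yin [Yin26] for several. Our results are inequalities, but they cover all log-concave distributions and arbitrary finite sets of outcomes.

The constant $1/e$ and its $\kappa$-concave analogues are familiar in one dimension. See Anderson and Renault [AR03] for a single product, and [DRY15, CR17] for single-parameter auctions. For additive bidders with no constraints linking the goods, a $1/e$ revenue guarantee already follows by selling each good separately. That argument is unavailable when goods are linked by preferences, costs or feasibility.

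For one-dimensional bilateral trade with a monotone hazard rate, Blumrosen and Mizrahi [BM16] obtained $1/e$ of the first-best gains from trade, and Fei [Fei22] obtained $1/(e-1)$. The exponential example with ratio $2/e$ is due to [BM16]. Bergemann, Cai, Wang, Wu and Xu [BCWWX26] recently proved the tight distribution-free ratio $1/2$ for multi-dimensional two-sided markets with downward-closed constraints. We assume more about distributions, obtain a larger constant, and also cover profit and deals among more than two parties.

Several of our tools are borrowed.

- Caplin and Nalebuff [CN91] applied the Prékopa–Borell theorem to discrete-choice demand.
- Reducing all quantities in the same proportion goes back to Ramsey [Ram27]; see also [AV18].
- The interpolation behind Theorem 1 is in the spirit of McCann's displacement convexity [McC97].
- Replacing agents by surrogates with a prescribed distribution comes from the welfare reductions of [HKM11, BH11].
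- VCG mechanisms with markups are affine maximizers [Rob79], used for bundling in [JMM07].

## 2 Markets and Their Benchmarks

### 2.1 Setting up the Designer's Problem

The set of agents is $N=\{1,\dots,n\}$. Agent $i$ has a type $X_i\in\mathbb R^{d_i}$ with distribution $P_i$ and finite mean. There is a finite set $O$ of outcomes. Outcome $o$ costs the designer $c(o)\in\mathbb R$ and gives agent $i$ an *allocation* $a_i(o)\in\mathbb R^{d_i}$. His utility is $X_i\cdot a_i(o)$ minus his payment.

We assume that the vectors $a(o)=(a_1(o),\dots,a_n(o))$ are distinct, and that there is a null outcome with zero allocation and zero cost. The *participants* in $o$ are $T(o)=\{i:a_i(o)\ne0\}$.

A mechanism maps reports measurably to payments and a lottery over $O$. For independent types, let $q_i(x)$ and $t_i(x)$ be agent $i$'s expected allocation and payment when he reports $x$ and the others are truthful.

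**Definition 1.** A mechanism is *Bayesian incentive compatible (BIC)* if $x\cdot q_i(x)-t_i(x)\ge x\cdot q_i(x')-t_i(x')$ for all $i$ and all $x,x'$ in the support of $P_i$. It is *individually rational (IR)* if the left side is always non-negative. It is *dominant-strategy incentive compatible (DSIC)*, respectively *ex post IR*, if the corresponding inequalities hold for every fixed profile of the other reports.

Let $\mathrm{Sur}=\mathbb E[\sum_iX_i\cdot a_i(o)-c(o)]$ be the expected surplus of a mechanism. Let $U_i$ be agent $i$'s expected utility, or *rent*. The designer's profit is $\mathrm{Prof}=\mathrm{Sur}-\sum_iU_i$. For $\tau\in(0,1]^n$, define

$$
\mathrm{OPT}(\tau)=\sup_{\text{BIC, IR}}\Big[\mathrm{Sur}-\sum_i\tau_iU_i\Big].
$$

A scalar argument stands for a constant vector, so $\mathrm{OPT}(1)$ is the optimal profit.

**Definition 2 (Thinned market).** The first-best surplus of a coalition $S\subseteq N$ is

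$$
W(S)=\mathbb E\max_{o:\,T(o)\subseteq S}\Big[\sum_iX_i\cdot a_i(o)-c(o)\Big].
$$

In the *$\theta$-thinned market*, the set $\mathbf S$ of present agents contains each $i$ with probability $\theta_i$, independently of everything else. Its first-best surplus is $\mathcal W(\theta)=\mathbb E\,W(\mathbf S)$.

### 2.2 Examples

- **The multiple-good monopolist of [DDT17].** There is one agent with a type in $\mathbb R^d_{\ge0}$. The allocations are the vectors in $\{0,1\}^d$, and costs are zero.
- **Combinatorial auctions.** A type lists a value for every non-empty bundle, and $a_i(o)$ is the basis vector of the bundle that $i$ receives, or zero. Lower-dimensional linear parametrizations of valuations are also allowed.
- **Two-sided markets.** A seller's type lists his costs, and his allocation has entry $-1$ for each good that he supplies.
- **Public projects.** Every agent participates in every non-null outcome.

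## 3 The Random Absence Theorem

### 3.1 Geometric Preliminaries

Fix $\kappa\in(-1,1]$. For $\alpha,\beta>0$, let

$$
M_t(\alpha,\beta)=\big((1-t)\alpha^\kappa+t\beta^\kappa\big)^{1/\kappa}.
$$

Here and below, formulas at $\kappa=0$ are read as limits. Thus $M_t(\alpha,\beta)=\alpha^{1-t}\beta^t$ when $\kappa=0$.

**Definition 3.** A distribution $P$ on $\mathbb R^d$ with a density and a finite mean is *$\kappa$-concave* if

$$
P\big((1-t)A+tB\big)\ge M_t\big(P(A),P(B)\big)\tag{1}
$$

for all $t\in(0,1)$ and all convex sets $A,B$ of positive probability.

By the theorems of Prékopa and Borell [Pré73, Bor75]:

- Every log-concave density is $0$-concave. Examples are non-degenerate Gaussians, products of exponentials, and their restrictions to convex sets.
- The uniform distribution on a convex body in $\mathbb R^d$ is $(1/d)$-concave.
- For $r>1$, a density of the form $g^{-(d+r)}$, with $g$ positive and convex on a convex set, is $(-1/r)$-concave. Multivariate Student distributions with $r$ degrees of freedom are examples.

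A $\kappa$-concave distribution is also $\kappa'$-concave for $\kappa'<\kappa$. For $\tau\ge0$ with $1+\kappa\tau>0$, define

$$
\theta_\kappa(\tau)=(1+\kappa\tau)^{-1/\kappa},\qquad\text{so that}\qquad\theta_0(\tau)=e^{-\tau}.
$$

Its inverse is the strictly decreasing function $\psi(z)=(z^{-\kappa}-1)/\kappa$. Direct differentiation gives

$$
\frac{\partial}{\partial t}M_t(\alpha,\beta)\Big|_{t=1}=-\beta\,\psi(\beta/\alpha).\tag{2}
$$

### 3.2 A Transport Inequality

A convex function $u\ge0$ describes a mechanism for one agent: type $x$ receives $\nabla u(x)$ and pays $x\cdot\nabla u(x)-u(x)$.

**Theorem 1 (Transport Inequality).** *Let $X$ have a $\kappa$-concave distribution $P$ on $\mathbb R^d$. Let $\tau\in(0,1]$ and $\theta=\theta_\kappa(\tau)$, and let $\nu$ be a compactly supported probability measure on $\mathbb R^d$. There is a convex function $u:\mathbb R^d\to[0,\infty)$ with the following properties.*

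1. *All subgradients of $u$ lie in the convex hull of $\operatorname{supp}\nu\cup\{0\}$.*
2. *$\nabla u(X)$ has distribution $\theta\nu+(1-\theta)\delta_0$.*
3. *For every pair of random vectors $(Y,Q)$ with $Y\sim P$ and $Q\sim\nu$,*

$$
\mathbb E\big[X\cdot\nabla u(X)-\tau u(X)\big]\ \ge\ \theta\,\mathbb E[Y\cdot Q].\tag{3}
$$

*If $\nu$ has finite support, then $u(x)=\max\{0,\max_j(q_j\cdot x-p_j)\}$ for suitable prices $p_j$, where the $q_j$ are the non-zero atoms of $\nu$.*

> **Interpretation of the Transport Inequality.** Think of $\nu$ as an inventory with one product for each member of a population, and take $\kappa=0$ and $\tau=1$. Offer only a $1/e$ fraction of each product, at market-clearing prices. The average price is then at least the average value that the whole inventory creates under its best assignment.
>
> For a single product, this says that a half-space through the mean has probability at least $1/e$, which is the log-concave form of Grünbaum's inequality [Grü60]. With several products, buyers switch between them as prices rise. The one-product inequality therefore cannot be applied to each separately.

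The proof is in Appendix A.

### 3.3 From One Agent to Many

Let $Y_i\sim P_i$ be independent. In the thinned market, put $Z_i=Y_i$ if $i\in\mathbf S$, and $Z_i=\bot$ otherwise.

**Definition 4 (Plan).** A *plan* $g$ measurably assigns to each profile $z$ a lottery over the outcomes whose participants all have $z_i\ne\bot$. We write $o^g$ for an outcome drawn from $g(Z)$. A plan need not satisfy any incentive constraint.

**Theorem 2 (Random Absence Theorem).** *Let the types be independent and $\kappa$-concave. Let $\tau\in(0,1]^n$ and $\theta_i=\theta_\kappa(\tau_i)$. For every plan $g$ for the $\theta$-thinned market, the full market has a BIC and IR mechanism whose outcome $o$ is distributed as $o^g$ and which satisfies*

$$
\mathbb E[X_i\cdot a_i(o)]-\tau_iU_i\ \ge\ \mathbb E[Y_i\cdot a_i(o^g)]\qquad\text{for every }i.\tag{4}
$$

*In particular,*

$$
\mathrm{OPT}(\tau)\ \ge\ \mathcal W(\theta).\tag{5}
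$$

> **Interpretation of the Random Absence Theorem.** When $\tau_i=1$, the left side of (4) is agent $i$'s expected payment. The right side is what he would pay a designer who follows the plan, sees his type, and charges his full value. For log-concave agents, the designer would therefore rather have every agent present and privately informed than have each agent present with probability $1/e$ and fully known.

*Proof of Theorem 2.* Let $\bar a_i(z)$ be agent $i$'s expected allocation under $g(z,Z_{-i})$. It lies in the polytope $K_i=\operatorname{conv}\{a_i(o):o\in O\}$, which contains $0$, and $\bar a_i(\bot)=0$. Let $\nu_i$ be the distribution of $\bar a_i(Y_i)$. Then $\bar a_i(Z_i)$ has distribution

$$
\rho_i=\theta_i\nu_i+(1-\theta_i)\delta_0 .
$$

Apply Theorem 1 to $P_i$, $\tau_i$ and $\nu_i$, obtaining $u_i$. Let $q_i(x)\in K_i$ be the subgradient of $u_i$ at $x$ with least norm. Then $q_i(X_i)\sim\rho_i$.

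Let $L_i(q,\cdot)$ be a regular conditional distribution of $Z_i$ given $\bar a_i(Z_i)=q$. For $\rho_i$-almost every $q$, it is concentrated on $\{z:\bar a_i(z)=q\}$. Call a report $x$ *ordinary* if $q_i(x)$ has this property. A truthful report is ordinary almost surely.

The mechanism is as follows.

- Agent $i$, reporting $x_i$, pays $x_i\cdot q_i(x_i)-u_i(x_i)$.
- If all reports are ordinary, draw independent surrogates $\hat Z_i\sim L_i(q_i(x_i),\cdot)$ and use the lottery $g(\hat Z)$.
- Otherwise, let $i$ be the first agent whose report is not ordinary. Use a lottery that gives him expected allocation $q_i(x_i)$. One exists because $q_i(x_i)\in K_i$.

Under truthful reports, the surrogates are independent and $\hat Z_i$ is distributed as $Z_i$. Hence the outcome is distributed as $o^g$.

Now let agent $i$ report $x$ while the others are truthful. If $x$ is ordinary, his expected allocation is $\mathbb E\,\bar a_i(\hat Z_i)=q_i(x)$. If it is not, then almost surely his is the only such report, and his expected allocation is again $q_i(x)$. A true type $x'$ thus obtains

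$$
u_i(x)+q_i(x)\cdot(x'-x)\le u_i(x'),
$$

with equality at $x=x'$. Since $u_i\ge0$, the mechanism is BIC and IR.

Finally, apply (3) to the pair $(Y_i,\bar a_i(Y_i))$:

$$
\mathbb E[X_i\cdot a_i(o)]-\tau_iU_i\ \ge\ \theta_i\,\mathbb E[Y_i\cdot\bar a_i(Y_i)]\ =\ \mathbb E[Y_i\cdot a_i(o^g)].
$$

This is (4). To obtain (5), let $g$ be the efficient plan, sum (4) over $i$, and subtract $\mathbb E\,c(o)=\mathbb E\,c(o^g)$. ∎

## 4 Single-Parameter Markets and Tightness

Before turning to applications, we compare (5) with Myerson's solution. Say that a market has *free exclusion* if, in any outcome, the allocations of any set of agents can be set to zero without changing the other allocations or raising the cost.

**Proposition 1.** *Consider a market with free exclusion, $d_i=1$ and $a_i\ge0$. Let the types be independent, with $\Pr[X_i>x]=(1-\kappa x)_+^{1/\kappa}$ for $x\ge0$. These distributions are $\kappa$-concave, and (5) is an equality for every $\tau$.*

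*Proof.* The density is $(1-\kappa x)^{1/\kappa-1}$ on its support, which gives $\kappa$-concavity by [Bor75]. The inverse hazard rate is $1-\kappa x$. The envelope formula and IR give $U_i\ge\mathbb E[(1-\kappa X_i)\,q_i(X_i)]$. Therefore

$$
\mathrm{OPT}(\tau)\le\mathbb E\max_o\Big[\sum_i\varphi_i\,a_i(o)-c(o)\Big],\qquad\varphi_i=X_i-\tau_i(1-\kappa X_i).\tag{6}
$$

By free exclusion, the maximum may be restricted to outcomes whose participants all have $\varphi_i>0$. For $y\ge0$,

$$
\Pr[\varphi_i>y]=\Big(\frac{1-\kappa y}{1+\kappa\tau_i}\Big)_+^{1/\kappa}=\theta_i\Pr[X_i>y].
$$

Thus $\varphi_i$ is positive with probability $\theta_i$, and conditionally on this it is distributed as $X_i$. The right side of (6) is therefore $\mathcal W(\theta)$. ∎

For instance, with one good and two uniform $[0,1]$ bidders we have $\kappa=1$ and $\theta_1(1)=1/2$. Then $\mathcal W(1/2)=\frac12\cdot\frac12+\frac14\cdot\frac23=\frac5{12}$, which is Myerson's revenue.

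Proposition 1 shows that the presence probabilities in Theorem 2 cannot be increased. Since $\theta_\kappa(1)\to0$ as $\kappa\to-1$, it also shows that no positive probability works for all distributions.

**Proposition 2.** *Let $k$ agents have independent standard exponential types. Suppose that the only non-null outcome has $a_1=\dots=a_k=1$ and cost $C$. For each $\tau\in(0,1]$, we have $\mathrm{OPT}(\tau)/W(N)\to e^{-k\tau}$ as $C\to\infty$.*

*Proof.* Let $h(C)=\mathbb E(\sum_iX_i-C)_+=W(N)$. Inequality (6) does not use free exclusion. Together with (5), it gives

$$
e^{-k\tau}h(C)\le\mathrm{OPT}(\tau)\le h(C+k\tau).
$$

For $C\ge0$, the function $h(C)$ is $e^{-C}$ times a non-zero polynomial. Hence $h(C+k\tau)/h(C)\to e^{-k\tau}$. ∎

For $k=2$ this is bilateral trade with value $X_1$ and cost $C-X_2$, essentially the example of [BM16].

## 5 Multi-Dimensional Applications

Types are independent throughout this section.

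### 5.1 Auctions

**Corollary 1.** *In a combinatorial auction with log-concave types, no costs and free exclusion, the optimal BIC revenue is at least $\mathcal W(1/e)\ge W(N)/e$. If the bidders are i.i.d. and feasibility is symmetric, $\mathcal W(1/e)$ is the expected first-best welfare with $\mathrm{Bin}(n,1/e)$ bidders.*

*Proof.* Apply (5) with $\tau=1$. For the second inequality, give each present bidder his bundle in the efficient allocation of the full market. ∎

The benchmark $\mathcal W(1/e)$ can be much larger than $W(N)/e$, because competitors replace the absent bidders.

Some plans can be implemented in dominant strategies. Call a plan *sequential* if, for each $i$, the allocations $a_1(o^g),\dots,a_{i-1}(o^g)$ are jointly independent of agent $i$'s presence and type. Every online algorithm gives such a plan.

**Corollary 2.** *For a sequential plan, the mechanism in Theorem 2 can be chosen to visit the agents in order and post a price list to each. It is then DSIC and ex post IR.*

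*Proof.* Condition on a history $h=(a_1,\dots,a_{i-1})$ of positive probability. Agent $i$'s allocation under the plan has distribution $\theta_i\nu_h+(1-\theta_i)\delta_0$, where $\nu_h$ is its finitely supported distribution given that he is present. Given $h$ and his presence, $Y_i$ still has distribution $P_i$.

After history $h$, post the prices that Theorem 1 provides for $\nu_h$. Every available choice leads to a history of positive probability. By induction, the chosen allocations have the same joint distribution as under the plan, and they determine the outcome. Averaging (3) over histories gives (4). ∎

For fractionally subadditive valuations, an online algorithm achieves half of the first-best welfare [FGL15]. With log-concave types supported on such valuations, sequential bundle prices therefore earn at least $\frac12\mathcal W(1/e)$.

### 5.2 Budget-Balanced Trade

Let $\mathrm{SB}(B)$ be the supremum of $\mathrm{Sur}$ over BIC and IR mechanisms with $\mathrm{Prof}\ge B$. The *second best* is $\mathrm{SB}(0)$. With at least two independent agents, a budget that balances in expectation can be balanced ex post without changing interim payoffs [BN09].

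**Definition 5.** A market has *exponent* $k\ge1$ if $\mathcal W(\theta)\ge\theta^kW(N)$ for all $\theta\in[0,1]$.

Suppose that every efficient outcome splits into deals with non-negative gains and at most $k$ participants each. Suppose also that any subfamily of these deals is feasible and yields at least the sum of its gains. Each deal survives thinning with probability at least $\theta^k$, so the market has exponent $k$. In particular, two-sided matching markets with any downward-closed constraint have exponent $2$.

**Theorem 3 (Second Best).** *Let the types be independent and $\kappa$-concave. For every $B<\mathcal W(\theta_\kappa(1))$,*

$$
\mathrm{SB}(B)\ \ge\ \inf_{0<\tau<1}\frac{\mathcal W(\theta_\kappa(\tau))-\tau B}{1-\tau}.\tag{7}
$$

*In particular, a market with log-concave types and exponent $k$ satisfies*

$$
\mathrm{SB}(0)\ge ke^{1-k}\,W(N)\qquad\text{and}\qquad\mathrm{OPT}(1)\ge e^{-k}\,W(N).
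$$

*Both constants are best possible for every integer $k\ge1$.*

We isolate the Lagrangian step, which is used again in Section 6.

**Lemma 1.** *Let $\mathcal C$ be a class of mechanisms with non-negative rents that is closed under mixtures. Let $F$ be continuous on $[0,1]$, and suppose that $\sup_{\mathcal C}[\mathrm{Sur}-\tau\sum_iU_i]\ge F(\tau)$ for all $\tau\in(0,1]$. If $B<F(1)$, then*

$$
\sup_{\mathcal C,\ \mathrm{Prof}\ge B}\mathrm{Sur}\ \ge\ \inf_{0<\tau<1}\frac{F(\tau)-\tau B}{1-\tau}.
$$

*Proof.* The achievable pairs $(\mathrm{Sur},\mathrm{Prof})$ form a convex set. Surplus is at most $W(N)$, and some pair has $\mathrm{Prof}>B$. By Lagrangian duality, the left side equals $\sup_{\mathcal C}[\mathrm{Sur}+\lambda(\mathrm{Prof}-B)]$ for some $\lambda\ge0$.

If $\lambda>0$, put $\tau=\lambda/(1+\lambda)$. The expression in brackets is $(\mathrm{Sur}-\tau\sum_iU_i-\tau B)/(1-\tau)$, and the claim follows. If $\lambda=0$, the left side is at least $F(\tau)$ for every $\tau>0$. It is then at least $F(0)$, which is the limit of the quotient as $\tau\to0$. ∎

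*Proof of Theorem 3.* Inequality (7) follows from (5) and Lemma 1. For the remaining bounds we may assume $W(N)>0$. Inequality (5) gives $\mathrm{OPT}(\tau)\ge e^{-k\tau}W(N)$. The function $e^{-k\tau}/(1-\tau)$ has minimum $ke^{1-k}$ on $[0,1)$, attained at $\tau=1-1/k$. This proves both bounds.

A mechanism with non-negative profit satisfies $(1-\tau)\mathrm{Sur}\le\mathrm{Sur}-\tau\sum_iU_i$. Hence $\mathrm{SB}(0)\le\mathrm{OPT}(\tau)/(1-\tau)$. Proposition 2 now gives tightness of both constants, apart from the second-best constant for $k=1$, which equals $1$. ∎

**Example 1.** Consider a market of exponent $2$ in which each type is uniform on a convex body of dimension at most $d$. Taking $\kappa=1/d$ in (7) gives

$$
\mathrm{SB}(0)\ \ge\ \min_{0<\tau<1}\frac{(1+\tau/d)^{-2d}}{1-\tau}\,W(N)\ =\ 2\Big(\frac{2d+1}{2d+2}\Big)^{2d+1}W(N).
$$

For $d=1$ the constant is $27/32$, the exact ratio in the uniform example of Myerson and Satterthwaite [MS83]. For $d=2$ it exceeds $0.80$, and it tends to $2/e$ as $d\to\infty$.

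## 6 Correlated Agents and the Shape of Optimal Menus

The surrogates in Theorem 2 require independence. We now give a second argument, which changes one price at a time and treats the entire type profile as a single random vector.

### 6.1 Cutting One Price

A *menu* is a closed set of triples $(q,c,m)$, each consisting of an allocation, its cost and a markup. We require that it contains $(0,0,0)$, that $q$ and $c$ are bounded, and that $m$ is bounded below. Put

$$
u_t(x)=\sup_{(q,c,m)}\,(q\cdot x-c-tm),\qquad0\le t\le1.
$$

Thus $u_1$ is the buyer's utility, and $u_0$ is his utility if everything is sold at cost. Let $\bar m(x)$ be the largest markup among the options attaining $u_1(x)$. The *surplus* of the menu is $\mathbb E[u_1(X)+\bar m(X)]$.

**Lemma 2 (Price Cut).** *Let $X$ have a $\kappa$-concave distribution $P$, and let $\sigma>0$ satisfy $1+\kappa\sigma>0$. Fix a menu and a pair $(q,c)$. Let $A$ be a convex set of positive probability on which $q\cdot x-c\ge u_0(x)$, and define*

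$$
\beta(r)=\Pr[\,q\cdot X-c-r>u_1(X)\,].
$$

*If $\beta(b)\le\theta_\kappa(\sigma)P(A)$, then adding the option $(q,c,b)$ raises the surplus by at least $\sigma$ times the rise in $\mathbb E\,u_1(X)$. The inequality is strict if $0<\beta(b)<\theta_\kappa(\sigma)P(A)$.*

> **Interpretation of the Price Cut.** In the setting of [DDT17], the transformed measure $\mu(R)$ is the marginal revenue from raising the rent of all types in $R$. Take $q$ to be the grand bundle and $\kappa=0$. Lemma 2 is then an integrated form of the inequality
> $$\mu(R)\ge P(R)\Big(\ln\frac1{P(R)}-1\Big)$$
> for the region $R$ that buys the bundle. Their balance condition $\mu(R)=0$ forces $P(R)\ge1/e$ whenever $P(R)>0$. The integrated form also handles infinite menus, production costs, and products that are not yet sold.

The proof is in Appendix B.

### 6.2 Dominant Strategies

Write $X=(X_1,\dots,X_n)$. Let $p\in\mathbb R^O$ be a price vector that vanishes at the null outcome, and put

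$$
v_p(x)=\max_o\,[x\cdot a(o)-p_o],\qquad v_p^{-i}(x)=\max_{o:\,i\notin T(o)}[x\cdot a(o)-p_o].
$$

The *VCG mechanism with prices $p$* chooses an outcome $o$ attaining $v_p(x)$. It charges agent $i$ the amount $x_i\cdot a_i(o)-v_p(x)+v_p^{-i}(x)$. This is the usual VCG mechanism with $p$ in place of the true costs, so it is deterministic, DSIC and ex post IR. Its rents are $U_i=\mathbb E[v_p(X)-v_p^{-i}(X)]$.

Fix $\tau\in(0,1]^n$. Let $\Phi(c)$ be the supremum over $p$ of $\mathrm{Sur}-\sum_i\tau_iU_i$ when the cost vector is $c$. Let $W_c$ be the first-best surplus of the full market.

**Theorem 4 (Marginal Share Theorem).** *Let $X$ have a jointly log-concave density, and let $o$ be a non-null outcome. Put $\sigma=\sum_{i\in T(o)}\tau_i$. If $c'$ is obtained from $c$ by lowering the cost of $o$, then*

$$
\Phi(c')-\Phi(c)\ \ge\ e^{-\sigma}\,(W_{c'}-W_c).
$$

*Proof.* Let $A$ be the convex set of profiles at which $o$ is efficient under $c$, and let $\alpha(c)$ be its probability. Let $D(p)$ be the probability that the mechanism with prices $p$ chooses $o$. Ties have probability zero because the vectors $a(\cdot)$ are distinct.

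We first show that any $p$ can be replaced by some $p'$ with $D(p')\ge e^{-\sigma}\alpha(c)$, without lowering the objective. Suppose that $D(p)<e^{-\sigma}\alpha(c)$. As $p_o$ decreases, $D$ increases continuously to $1$. Lower $p_o$ until $D(p')=e^{-\sigma}\alpha(c)$, and put $G=\mathbb E[v_{p'}(X)-v_p(X)]$.

Apply Lemma 2 to the menu of triples $(a(o'),c(o'),p_{o'}-c(o'))$ for $o'\in O$, with the new option $(a(o),c(o),p'_o-c(o))$. The surplus rises by at least $\sigma G$. The rents change as follows.

- If $i\in T(o)$, then $v_p^{-i}$ is unchanged, so $U_i$ rises by $G$.
- If $i\notin T(o)$, then $v_p^{-i}(x)$ rises by $(x\cdot a(o)-p'_o-v_p^{-i}(x))_+$. Since $v_p^{-i}\le v_p$, this is at least the rise in $v_p(x)$. So $U_i$ does not rise.

The weighted rents thus rise by at most $\sigma G$, and the objective does not fall.

Now let $c_s$ be $c$ with the cost of $o$ lowered by $s$. With the prices $p'$ held fixed, passing from $c$ to $c_\epsilon$ adds $\epsilon D(p')$ to the objective. Taking suprema gives

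$$
\Phi(c_\epsilon)\ge\Phi(c)+\epsilon\,e^{-\sigma}\alpha(c).
$$

This holds for every cost vector. Sum it over a partition of $[0,s]$ and refine the partition. Since $r\mapsto\alpha(c_r)$ is monotone,

$$
\Phi(c_s)-\Phi(c)\ \ge\ e^{-\sigma}\int_0^s\alpha(c_r)\,dr\ =\ e^{-\sigma}(W_{c_s}-W_c).\qquad∎
$$

**Corollary 3.** *Let $X$ have a jointly log-concave density, and suppose that every outcome has at most $k\ge1$ participants.*

1. *The supremum of profit over VCG mechanisms with prices is at least $e^{-k}W(N)$.*
2. *The supremum of surplus over mixtures of these mechanisms with non-negative expected profit is at least $ke^{1-k}W(N)$.*

*Neither constant can be improved, even with independent types and BIC mechanisms.*

*Proof.* Take equal weights $\tau$. Let $c^L$ be $c$ with $L$ added to the cost of every non-null outcome. As $L\to\infty$, we have $W_{c^L}\to0$. Choosing $p=c^L$ shows that $\Phi(c^L)\ge-nW_{c^L}$, because each rent is at most $W_{c^L}$.

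Lower the costs from $c^L$ to $c$ one outcome at a time, apply Theorem 4, and let $L\to\infty$. This gives $\Phi(c)\ge e^{-k\tau}W(N)$. Part 1 is the case $\tau=1$. Part 2 follows from Lemma 1 if $W(N)>0$, and from $p=c$ otherwise. Tightness follows from Proposition 2 as in the proof of Theorem 3. ∎

### 6.3 Every Optimal Menu Sells Every Efficient Product

We now return to the monopolist. The next theorem concerns optimality among all mechanisms, including those with infinitely many lotteries.

**Theorem 5.** *Let there be one agent, with a $\kappa$-concave type. For each non-null outcome $o$, every profit-maximizing incentive compatible and IR mechanism satisfies*

$$
\Pr[\,q(X)=a(o)\,]\ \ge\ \theta_\kappa(1)\cdot\Pr[\,o\text{ is efficient}\,].
$$

*Proof.* Let $A$ be the set of types for which $o$ is efficient. We may assume $P(A)>0$.

Record the expected allocation, cost and markup of each type, add $(0,0,0)$, and take the closure. The incentive constraints of any one type bound the markups from below, so this is a menu. Each of its options is a lottery over $O$, so $a(o)\cdot x-c(o)\ge u_0(x)$ on $A$. On the support of $P$, the function $u_1$ is the mechanism's utility function and $q(x)$ is a subgradient of it. The mechanism's profit is at most $\mathbb E\,\bar m(X)$.

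Put $\Delta(x)=a(o)\cdot x-c(o)-u_1(x)$ and $\beta(r)=\Pr[\Delta(X)>r]$. Suppose that $0<\beta(b)<\theta_\kappa(1)P(A)$ for some $b$. By Lemma 2 with $\sigma=1$, adding $(a(o),c(o),b)$ strictly raises $\mathbb E\,\bar m(X)$. Offering the enlarged menu, with ties broken toward higher markups, would then earn more than the optimal mechanism.

Hence $\beta$ takes no value in $(0,\theta_\kappa(1)P(A))$. Since $\beta(r)\to0$ as $r\to\infty$, the essential supremum $\bar r$ of $\Delta(X)$ is finite, and

$$
\Pr[\Delta(X)=\bar r]=\lim_{r\uparrow\bar r}\beta(r)\ge\theta_\kappa(1)P(A).
$$

The gradient of a Lipschitz function vanishes almost everywhere on each level set. Thus $q=\nabla u_1=a(o)$ almost surely on $\{\Delta=\bar r\}$. ∎

In the setting of [DDT17], the grand bundle is always efficient.

**Corollary 4 (Grand Bundle).** *Let an additive buyer have non-negative values for $d$ goods, with a jointly log-concave density. Every revenue-optimal mechanism gives all the goods with certainty to a set of types of probability at least $1/e$. If the values are uniform on a convex body, this probability is at least $(d/(d+1))^d$.*

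For two uniform goods the bound is $4/9$. In the two uniform examples solved in [DDT17], the grand bundle is sold with probabilities about $0.54$ and exactly $2/3$.

## 7 Conclusions

For independent log-concave agents, we showed that a weight $\tau$ on rents costs the designer no more than losing each agent with probability $1-e^{-\tau}$. The comparison holds in every dimension and for every finite set of outcomes. It yields tight bounds on auction revenue and on the second best. A companion argument gives dominant-strategy guarantees for correlated agents, and a property shared by all optimal menus of a monopolist facing log-concave values.

One question remains open. We obtained dominant strategies for sequential plans, and with constants depending on the number of participants in an outcome. We do not know whether DSIC mechanisms attain the benchmark (5) in every market with independent log-concave types.

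# Appendix

## A The Transport Inequality: Proof of Theorem 1

### A.1 Two Lemmas

The first lemma is standard [AHA98].

**Lemma 3 (Market-clearing prices).** *Let $P$ have a density and a finite mean. Let $q_j$ be finitely many distinct vectors, and let $y_j>0$ sum to one. There are prices $p_j$ such that each open convex cell*

$$
\{x:\ q_j\cdot x-p_j>q_l\cdot x-p_l\ \text{ for all }l\ne j\}
$$

*has probability $y_j$.*

*Proof.* Consider the convex function

$$
H(p)=\mathbb E\max_j(q_j\cdot X-p_j)+\sum_jy_jp_j .
$$

Adding a constant to all prices leaves it unchanged. When $\min_jp_j=0$, it is at least $(\min_jy_j)\max_jp_j-\mathbb E\max_j|q_j\cdot X|$. It therefore has a minimizer. Ties have probability zero, so $\partial H/\partial p_j$ exists and equals $y_j$ minus the probability of cell $j$. This vanishes at a minimizer. ∎

**Lemma 4.** *Let $P$ be $\kappa$-concave, let $A,B$ be open convex sets of positive probability, and let $\ell$ be a non-constant affine function. For $t\in(0,1)$ and $C=(1-t)A+tB$,*

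$$
\int_C\ell_+\,dP\ \ge\ M_t\big(P(A),P(B)\big)\,\Big[(1-t)\,\mathbb E[\ell\mid A]+t\,\mathbb E[\ell\mid B]\Big].
$$

*Proof.* Write $M=M_t(P(A),P(B))$. The variable $\ell(X)$ has no atoms. We can therefore choose non-increasing quantile functions $\ell_A,\ell_B$ on $(0,1)$ with

$$
P(A\cap\{\ell>\ell_A(s)\})=sP(A),\qquad P(B\cap\{\ell>\ell_B(s)\})=sP(B).
$$

Put $h=(1-t)\ell_A+t\ell_B$. The Minkowski combination of these two convex sets lies in $C\cap\{\ell>h(s)\}$. By (1) and the homogeneity of $M_t$, that set has probability at least $sM$. Hence, for every $r>0$,

$$
P(C\cap\{\ell>r\})\ \ge\ M\cdot\big|\{s\in(0,1):h(s)>r\}\big|.
$$

Integrating over $r$ gives $\int_C\ell_+\,dP\ge M\int_0^1h_+\ge M\int_0^1h$. The last integral is the bracket in the statement. ∎

### A.2 Finitely Many Products

Let $\nu=\sum_{j=0}^J\nu_j\delta_{q_j}$, where the $q_j$ are distinct, $q_0=0$, and $\nu_j>0$ for $j\ge1$. We allow $\nu_0=0$.

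Apply Lemma 3 to the atoms of $\nu$, obtaining prices $b_j$ and cells $A_j$. Put

$$
V=\sum_{j\ge1}\int_{A_j}q_j\cdot x\,dP .
$$

For every pair $(Y,Q)$ with $Y\sim P$ and $Q\sim\nu$,

$$
\mathbb E[Y\cdot Q]\ \le\ \mathbb E\max_j(q_j\cdot Y-b_j)+\sum_j\nu_jb_j\ =\ V,
$$

where $j$ ranges over the atoms of $\nu$. It therefore suffices to prove (3) with $\theta V$ on the right.

Next apply Lemma 3 to $\theta\nu+(1-\theta)\delta_0$. We obtain prices $p_j$, normalized by $p_0=0$, and cells $B_j$. Put

$$
\ell_j(x)=q_j\cdot x-p_j,\qquad u=\max_{0\le j\le J}\ell_j\ge0,\qquad U=\mathbb E\,u(X).
$$

Properties 1 and 2 hold by construction. For $j\ge1$, we have $P(A_j)=\nu_j$ and $P(B_j)=\theta\nu_j$. Also $u=\ell_j$ on $B_j$ and $u=0$ on $B_0$.

Fix $t\in(0,1)$, and let $C_j=(1-t)A_j+tB_j$ for $j\ge1$. These sets are pairwise disjoint. Indeed, for distinct $j,l\ge1$, every $x\in C_j$ satisfies

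$$
(q_j-q_l)\cdot x>(1-t)(b_j-b_l)+t(p_j-p_l),
$$

and every $x\in C_l$ satisfies the reverse strict inequality.

Put $I=\sum_{j\ge1}\int_{A_j}\ell_j\,dP$. Since $u\ge(\ell_j)_+$ everywhere, Lemma 4 gives

$$
U\ \ge\ \sum_{j\ge1}\int_{C_j}(\ell_j)_+\,dP\ \ge\ M_t(1,\theta)\Big[(1-t)I+\frac{tU}{\theta}\Big].
$$

The last expression equals $U$ at $t=1$, so its derivative there is non-negative. By (2) and $\psi(\theta)=\tau$, this derivative is $-\tau U-\theta I+U$. Therefore

$$
\theta I\le(1-\tau)U.
$$

On the other hand, the expected payment is $\sum_{j\ge1}\theta\nu_jp_j=\mathbb E[X\cdot\nabla u(X)]-U$. Hence

$$
\theta I=\theta V-\mathbb E[X\cdot\nabla u(X)]+U.
$$

Combining the last two displays gives $\mathbb E[X\cdot\nabla u(X)]-\tau U\ge\theta V$, as required.

### A.3 The General Case

Choose Borel maps $r_k:\operatorname{supp}\nu\to\operatorname{supp}\nu$ with finite range and $|r_k(q)-q|\le1/k$. Let $\nu^{(k)}$ be the image of $\nu$ under $r_k$, and let $u_k$ be the function constructed above for $\nu^{(k)}$.

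Let $K$ be the convex hull of $\operatorname{supp}\nu\cup\{0\}$. Each $u_k$ satisfies

$$
u_k(x)-u_k(y)\le\max_{q\in K}q\cdot(x-y),\tag{8}
$$

so the sequence is uniformly Lipschitz. Each $u_k$ also vanishes on a set of probability at least $1-\theta>0$. It therefore vanishes somewhere in a fixed ball of probability greater than $\theta$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a convex function $u\ge0$. The limit satisfies (8), which gives Property 1. Along the subsequence, $\nabla u_k\to\nabla u$ wherever all these convex functions are differentiable, and hence $P$-almost everywhere. Since $\nu^{(k)}\to\nu$ weakly, Property 2 follows.

Finally, for every pair $(Y,Q)$ as in the theorem,

$$
\mathbb E[X\cdot\nabla u_k(X)-\tau u_k(X)]\ge\theta\,\mathbb E[Y\cdot r_k(Q)].
$$

The integrands are bounded by a constant times $1+|X|$ and $|Y|$, respectively. Dominated convergence gives (3). ∎

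## B The Price Cut: Proof of Lemma 2

Fix $x$. For $t\in[\frac12,1]$, options with sufficiently large markups give negative utility. The supremum defining $u_t(x)$ may thus be taken over a fixed compact set. The envelope theorem gives

$$
\bar m(x)=\lim_{t\uparrow1}\frac{u_t(x)-u_1(x)}{1-t}.\tag{9}
$$

Since $u_t(x)$ is convex in $t$, this quotient lies between the smallest markup on the menu and $u_0(x)-u_1(x)$. The latter is integrable, so we may take expectations in (9).

Use a superscript $+$ for the enlarged menu. Define

$$
B_{r,t}=\{x:\ q\cdot x-c-tr>u_t(x)\}.
$$

These sets are convex, and $P(B_{r,1})=\beta(r)$. For $t\in(0,1]$, put

$$
G(t)=\mathbb E[u_t^+(X)-u_t(X)]=\mathbb E\big(q\cdot X-c-tb-u_t(X)\big)_+=t\int_b^\infty P(B_{r,t})\,dr .
$$

The rise in $\mathbb E\,u_1(X)$ is $G(1)=\int_b^\infty\beta(r)\,dr$. By (9), the rise in surplus is

$$
G(1)+\lim_{t\uparrow1}\frac{G(t)-G(1)}{1-t}\ =\ \lim_{t\uparrow1}\ t\int_b^\infty\frac{P(B_{r,t})-\beta(r)}{1-t}\,dr .\tag{10}
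$$

The function $u_t(x)$ is jointly convex in $(t,x)$. If $y\in A$, $z\in B_{r,1}$ and $x=(1-t)y+tz$, then

$$
u_t(x)\le(1-t)u_0(y)+tu_1(z)<q\cdot x-c-tr .
$$

Thus $B_{r,t}\supseteq(1-t)A+tB_{r,1}$.

Write $\alpha=P(A)$. For $r\ge b$ we have $\beta(r)\le\theta_\kappa(\sigma)\alpha\le\alpha$. When $\beta(r)>0$, inequality (1) gives

$$
P(B_{r,t})\ge M_t(\alpha,\beta(r))\ge\beta(r).
$$

The integrand in (10) is therefore non-negative for all $r\ge b$. By Fatou's lemma and (2), the rise in surplus is at least

$$
\int_{\{r\ge b:\ \beta(r)>0\}}\beta(r)\,\psi\big(\beta(r)/\alpha\big)\,dr\ \ge\ \sigma\int_b^\infty\beta(r)\,dr\ =\ \sigma G(1).
$$

Finally, suppose that $0<\beta(b)<\theta_\kappa(\sigma)\alpha$. Since $\beta$ is right-continuous, it is positive on an interval to the right of $b$. On that interval $\psi(\beta(r)/\alpha)>\sigma$, so the inequality is strict. ∎
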